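# A SHORT PROOF OF KOPCIUSZEWSKI'S UNIQUENESS CRITERION FOR GIBBS SAMPLERS WITH A TRANSITION DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kopciuszewski's criterion says that a joint density is determined by its full conditionals exactly when its support, with any null set deleted, is connected by coordinate moves up to a null set. We give a short proof, for single coordinates and for blocks. Sufficiency is proved for every σ-finite reference measure. Necessity is proved whenever the Gibbs sampler has a transition density, which is part of the original set-up and is automatic for product measures. An example shows that necessity is false if this assumption is dropped.

## 1. Introduction

A Gibbs sampler has access to its target density $\pi(x_1,\dots,x_n)$ only through the conditional law of each coordinate given the others. It is therefore natural to ask when these laws determine $\pi$; see Arnold and Press [2].

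For a positive density on a product of finite sets, uniqueness follows from the ratio argument of Brook [7] and Besag [6]. Hobert, Robert and Goutis [9] related convergence of the sampler to connectedness of the support. Kopciuszewski [10] then stated a connectedness condition that is both necessary and sufficient for uniqueness.

The closest later work known to us is that of Berti, Pratelli and Rigo. For two components, they characterize the law of large numbers for the sampler by the triviality of an intersection of completed σ-fields. They also show that this intersection is atomic when the law is dominated by a product measure [4, Theorems 4.2 and 3.10]; more components are treated in [5]. Liu et al. [11] prove uniqueness for two components on essentially rectangular supports. We know of no proof of the criterion of [10] other than the original one.

We keep two ideas from [10]: the ratio of two densities with the same conditionals is preserved along coordinate moves, and a second density can be obtained by reweighting part of the support. The first idea gives sufficiency in a few lines. For necessity, we observe that *one sweep of the sampler stays in a single connected class, so this class has positive measure*. Reweighting it finishes the proof. This replaces Lemma 2 of [10], its case distinction, and the subsequent computation of conditional densities. It also closes a gap, since the original argument does not work when all classes are null. We use only conditional distributions, the Radon–Nikodym and Fubini theorems, and inner regularity.

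One point about the hypotheses should be made plainly. Section 2 of [10] writes the transition probability of the sampler as an integral with respect to the reference measure $\nu$, and we prove both theorems of [10] in that setting. However, the statements in [10] do not repeat this assumption, and Examples 1 and 2 there do not satisfy it. For an unrestricted σ-finite $\nu$, necessity is false, as we show in Section 4. The Remark in Section 3 gives a corrected criterion for that generality.

## 2. The Gibbs sampler

Let $\nu$ be a σ-finite Borel measure on $\mathbb R^n$, let $P=\pi\nu$ be a probability measure, and let $N=\{\pi>0\}$ be the support of the Borel density $\pi$. A set is *null* if it is contained in a Borel set of measure zero. Inside $N$, the measures $P$ and $\nu$ have the same null sets. We call $M\subset N$ *full* if $N\setminus M$ is null.

Let $p_i$ be the projection that deletes the $i$-th coordinate, and let $P_i$ be the image of $P$ under $p_i$. Let $k_i(u,dt)$ be a version of the conditional law of $x_i$ given $p_ix=u$. Identifying $x$ with $(p_ix,x_i)$, we have
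$$P=P_i\otimes k_i,\qquad\text{that is,}\qquad P(du,dt)=P_i(du)\,k_i(u,dt).\tag{1}$$

A probability measure $Q\ll P$, or its density, has *the same conditionals* as $P$ if $Q=Q_i\otimes k_i$ for all $i$, where $Q_i$ is the image of $Q$ under $p_i$. Since $Q_i\ll P_i$, the choice of versions does not matter. For two densities with support $N$ whose conditional laws are given by conditional densities, this says that the latter agree almost everywhere on $N$.

As in [10], we say that $\pi$ is *determined by its conditionals* if every density with support $N$ and the same conditionals equals $\pi$ almost everywhere.

One *sweep* of the Gibbs sampler is a sequence $Z_0,Z_1,\dots,Z_n$ in which $Z_i$ is obtained from $Z_{i-1}$ by redrawing the $i$-th coordinate from $k_i(p_iZ_{i-1},\cdot)$. By (1), if $Z_0$ has law $P$, then so does every $Z_i$.

Let $K(x,\cdot)$ be the law of $Z_n$ when $Z_0=x$. In the setting of [10, Section 2],
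$$K(x,B)=\int_B\ \prod_{i=1}^n\pi(y_i\mid y_1,\dots,y_{i-1},x_{i+1},\dots,x_n)\,\nu(dy).$$
This formula always holds when $\nu=\nu_1\otimes\dots\otimes\nu_n$ with σ-finite factors, since every $k_i(u,\cdot)$ can then be taken to have a density $\pi(\cdot\mid u)$ with respect to $\nu_i$. We need only the following consequence of it:
$$K(x,\cdot)\ll\nu\quad\text{for $P$-almost all }x.\tag{2}$$

## 3. Two theorems on uniqueness of the joint density

We begin with the relation used in [10].

DEFINITION 1. A *move* in $M\subset N$ is a passage from $x\in M$ to $y\in M$ with $p_ix=p_iy$ for some $i$. We write $xR_My$ if finitely many moves in $M$ lead from $x$ to $y$. The equivalence classes of $R_M$ are called the *classes of $M$*.

The condition of [10] is that, for every null set $A\subset N$,
$$\nu\{x\in N\setminus A:\ \nu\{y\in N\setminus A:\ xR_{N\setminus A}\,y\text{ fails}\}>0\}=0.$$
In words, almost every point of $N\setminus A$ lies in a full class. Since $\nu(N)>0$, this happens exactly when $N\setminus A$ has a full class. The condition therefore reads:
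$$\textit{every full set has a full class.}\tag{3}$$

The following lemma is standard. It is a case of the factorization criterion for sufficient statistics [8].

LEMMA 1. *A probability measure $Q=hP$ has the same conditionals as $P$ if and only if, for each $i$, there is a Borel function $g_i\ge0$ with $h=g_i\circ p_i$ $P$-almost everywhere.*

Proof. By (1), $(g\circ p_i)P=(gP_i)\otimes k_i$ for every Borel $g\ge0$. This gives the "if" part. Taking $g=dQ_i/dP_i$ gives the "only if" part. ∎

THEOREM 1. *Let $\nu$ be any σ-finite Borel measure on $\mathbb R^n$.*

(a) *If (3) holds, then $\pi$ is determined by its conditionals.*

(b) *If (2) holds and $\pi$ is determined by its conditionals, then (3) holds.*

Proof. (a) Let $\pi^*$ be a density with support $N$ and the same conditionals, and put $h=\pi^*/\pi$ on $N$. With $g_i$ as in Lemma 1, the set
$$M=\{x\in N:\ h(x)=g_i(p_ix)\text{ for all }i\}\tag{4}$$
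is full. A move in $M$ preserves some $p_i$, so it preserves $h$. By (3), $h$ is constant on a full set. The constant is $\int h\,dP=1$.

(b) Let $M$ be full. By inner regularity of $P$, it contains a full σ-compact set. Shrinking $M$ only shrinks its classes, so we may assume that $M$ is σ-compact. Then each class is σ-compact too. Indeed, it is the union of the iterates of a singleton under the map $S\mapsto M\cap\bigcup_i p_i^{-1}(p_iS)$, and this map preserves σ-compactness.

In a sweep started from $P$, every $Z_i$ has law $P$, so almost surely $Z_0,\dots,Z_n$ all lie in $M$. By Fubini's theorem and (2), there is an $x\in M$ such that the sweep from $x$ almost surely stays in $M$ and $K(x,\cdot)\ll\nu$. Let $C$ be the class of $x$. The steps of this sweep are moves in $M$, so $K(x,C)=1$. Hence $\nu(C)>0$, and so $P(C)>0$.

Since $C$ is a class, $1_C=1_{p_iC}\circ p_i$ on $M$ for every $i$. The sets $p_iC$ are σ-compact, hence Borel. By Lemma 1, the density
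$$\pi^*=\frac{1+1_C}{1+P(C)}\,\pi,\tag{5}$$
whose support is $N$, has the same conditionals as $\pi$. Thus $\pi^*=\pi$ almost everywhere. Comparing the two on $C$ gives $P(C)=1$. ∎

The proof of (a) does not use positivity of $\pi^*$. So the theorem also holds if uniqueness is understood among all densities that vanish outside $N$.

COROLLARY 1. *Suppose that $P$ is absolutely continuous with respect to some product $\mu_1\otimes\dots\otimes\mu_n$ of σ-finite measures. Then, whatever the reference measure $\nu$, the density $\pi$ is determined by its conditionals if and only if (3) holds.*

Proof. Both properties depend on $P$ alone. The first says that no other probability measure equivalent to $P$ has the same conditionals. The second says that every set of probability one has a subset of probability one that is connected by moves. We may therefore take $\nu=\mu_1\otimes\dots\otimes\mu_n$, for which (2) holds. ∎

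REMARK. The same argument gives a criterion that does not need (2). *For every σ-finite $\nu$, the density $\pi$ is determined by its conditionals if and only if, for each full $M$, every Borel union of classes of $M$ has probability $0$ or $1$.* This is a pointwise form of the triviality condition studied in [4, 5].

To prove "if", apply the condition to the sets $\{x\in M:h(x)\le t\}$, with $M$ as in (4). It shows that $h$ is almost everywhere constant, hence equal to $1$. To prove "only if", let $B$ be a Borel union of classes of a full set $M$, and choose a σ-compact $B'\subset B$ with $P(B')=P(B)$. Then $1_B=1_{p_iB'}\circ p_i$ on the full set $B'\cup(M\setminus B)$. So (5), with $B$ in place of $C$, defines a density with the same conditionals. Uniqueness gives $1_B=P(B)$ $P$-almost everywhere, and hence $P(B)\in\{0,1\}$.

We turn to the blocked sampler. Split $x$ into consecutive subvectors $w_1,\dots,w_m$, and let a sweep redraw them in turn from their conditional laws.

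DEFINITION 2. For $x,y\in M\subset N$, we write $xR^*_My$ if $x$ and $y$ are joined by a finite sequence in $M$ whose consecutive points differ in at most one block.

THEOREM 2. *Let $\nu$ be any σ-finite Borel measure on $\mathbb R^n$. If every full set $M$ has a full $R^*_M$-class, then $\pi$ is determined by the conditionals $\pi(w_i\mid w_j,\ j\ne i)$, $i=1,\dots,m$. The converse holds if the blocked sampler satisfies (2), or if $P$ is absolutely continuous with respect to a product of σ-finite measures on the blocks.*

Proof. Let $p_i$ delete the block $w_i$. The proofs of Lemma 1, Theorem 1 and Corollary 1 apply word for word, with $m$ projections and $m$ steps in a sweep. ∎

## 4. Examples

The first example shows that (2) cannot be omitted from Theorem 1(b). The second applies Corollary 1 to a reference measure that is not a product.

EXAMPLE 1. We wrap the two-line example of Athreya, Doss and Sethuraman [3], which is also Example 1 of [10], around a circle. The resulting set is familiar from an example of Ambrosio and Pratelli [1] in optimal transport.

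Fix an irrational $\alpha\in(0,1)$, put $Tt=t+\alpha \bmod 1$, and let
$$N=\{(t,t):0\le t<1\}\cup\{(t,Tt):0\le t<1\}.$$
This set consists of three segments of slope one. Let $\nu$ be length measure on $N$, and let $\pi=1/(2\sqrt2)$ on $N$ and $\pi=0$ elsewhere. Both marginals are uniform on $[0,1)$, and each conditional law is uniform on two points.

Suppose that $hP$ has the same conditionals as $P$. By Lemma 1, $h(x_1,x_2)=g_1(x_2)=g_2(x_1)$ almost everywhere on $N$. Restricting to the two graphs gives
$$g_1(t)=g_2(t)=g_1(Tt)\quad\text{for almost all }t\in[0,1).$$
The function $g_1$ has integral $1$. Since $\alpha$ is irrational, composition with $T$ multiplies each Fourier coefficient of nonzero index by a number different from $1$. These coefficients of $g_1$ therefore vanish, and $h=1$ almost everywhere. So $\pi$ is determined by its conditionals.

On the other hand, a line parallel to an axis meets $N$ in at most two points. Every class of $N$ is thus countable, hence null, and (3) fails already for $M=N$. Condition (2) fails as well, since $K(x,\cdot)$ is carried by a finite set.

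The example also locates the gap in [10]. When all classes are null, Lemma 2 of that paper chooses an essentially arbitrary set $B^*$, on which the density is then reweighted. Here no nontrivial reweighting preserves the conditionals. Under (2), the sweep argument shows that this case never occurs.

EXAMPLE 2. Following [10, Example 3], let $N$ be the boundary of the square $[0,a]^2$. Let $\nu$ be length measure on $N$, either alone or with an atom added at each corner, and let $\pi$ be any density with support $N$. In both cases $P\ll(\lambda+\delta_0+\delta_a)^{\otimes2}$, where $\lambda$ is Lebesgue measure, so Corollary 1 applies.

Without the atoms, deleting the corners leaves a full set with two classes: the pair of horizontal sides and the pair of vertical sides. Neither is full, so $\pi$ is not determined by its conditionals.

With the atoms, every full set contains all four corners. The corners are joined to one another by moves, and every other point is one move from a corner. Thus (3) holds, and $\pi$ is determined by its conditionals.
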